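\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,xcolor,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\remarks}[1]{\par\smallskip\noindent\colorbox{gray!15}{%
\begin{minipage}{\dimexpr\textwidth-2\fboxsep\relax}%
\textbf{Remarks:} #1\end{minipage}}\par\medskip}

\title{Certified Backdoor Detection from One Monotone Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A backdoored classifier outputs a class chosen by the attacker when its input
carries a trigger. Xiang, Xiong, and Li proved that their detector, CBD, catches
every trigger that is small enough relative to its robustness under Gaussian
noise. Their proof imports a Gaussian form of the Neyman--Pearson lemma. We give
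a self-contained proof of the same theorem from one identity. In suitable
coordinates, the target-class probability minus the normal CDF, multiplied by a
positive factor, is a nonincreasing integral minus a nondecreasing one. The
hypothesis makes this function positive at the triggered sample. It is therefore
positive at the clean sample, and detection follows. The proof takes no
derivative and solves no optimization problem. It also shows that the minimum
trigger robustness in the certificate can be replaced by the mean.
\end{abstract}

\section{Introduction}\label{sec:intro}

An attacker who controls training can plant a backdoor in a neural network, so
that inputs carrying a trigger are sent to a target class \cite{badnets}. The
certified backdoor detector (CBD) of Xiang, Xiong, and Li \cite{cbd} looks for
such backdoors without knowing the trigger. It adds Gaussian noise to clean
samples and raises an alarm if one class is predicted unusually often. The main
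theorem about CBD \cite[Thm.~4.1]{cbd} gives an explicit condition on the size
and robustness of the trigger that forces an alarm.

The difficulty is to pass from the noise around a triggered sample, where the
target class is known to be likely, to the noise around the clean sample, where
the detector looks. The usual arguments for this step, from randomized smoothing
\cite{cohen,salman,levine20}, find the worst classifier subject to a probability
constraint and then calculate how it performs. We instead use the detection
threshold to choose the origin of coordinates. After that choice, it is enough
to write down the Gaussian density and look at the sign of an exponent.
This paper contributes the following:
\begin{itemize}[leftmargin=*]
\setlength\itemsep{0em}
\item We prove the CBD detection guarantee, with its original hypotheses and
constants, from the single identity \eqref{eq:G}. The complete argument is in
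App.~\ref{app:main} and relies on no cited result.
\item We use the same calculation to weaken the hypothesis from the minimum
trigger robustness to the mean trigger robustness.
\end{itemize}

\section{Related Work}\label{sec:related}

\textbf{Certified Backdoor Detection} The detector, the definitions in
Sec.~\ref{sec:detection}, and Thm.~\ref{thm:main} are due to \cite{cbd}, as is
the final step from target-class probabilities to an alarm. Lin et al.\
\cite{rpp} later certified the detection of poisoned training samples, again
through the Neyman--Pearson lemma \cite{np}.

\medskip\noindent
\textbf{Gaussian Smoothing Certificates} The underlying comparison of two
Gaussians is known in probability as the shift inequality of Kuelbs and Li
\cite{kuelbs}; see also Bobkov \cite{bobkov}. Cohen et al.\ \cite{cohen} derived
it for classifiers from the Neyman--Pearson lemma, and \cite{cbd} follows that
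derivation. Levine et al.\ \cite{levine19} and Salman et al.\ \cite{salman}
stated it as a Lipschitz bound. The shortest alternative proofs we know are the
gradient proof of \cite[App.~A]{salman} and the one-dimensional proof of Levine,
Kumar, Goldstein, and Feizi \cite[App.~A.1]{levine20}. Like the latter, we align
the perturbation with the first coordinate axis. Sec.~\ref{sec:comparison}
compares these proofs with ours.

\medskip\noindent
\textbf{Sign-Change Arguments} Our ingredients are classical. Subtracting two
indicators to get an integrand of known sign is also how the Neyman--Pearson
lemma is proved. Preservation of a single sign change is the basis of the theory
of Karlin and Rubin \cite{karlin}, and for exponential kernels it is the easiest
case of Descartes' rule of signs for Laplace integrals \cite[Part~V]{polya}.
What we add is the placement of the origin that reduces the whole certificate to
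this easiest case. We have not seen that arrangement elsewhere, and we claim no
new Gaussian inequality.

\section{Detection Method}\label{sec:detection}

\subsection{Problem Definition}

Let $f(\cdot;w):\mathbb{R}^d\to\{1,\dots,K\}$ be an arbitrary measurable
classifier. An attack consists of a target class $t$ and an arbitrary map
$\delta:\mathbb{R}^d\to\mathbb{R}^d$ that inserts the trigger. The defender
fixes a noise level $\sigma>0$ and draws clean samples $x_1,\dots,x_K$ with
$f(x_k;w)=k$. Everything below holds for every outcome of this draw. We write
$Z\sim\mathcal{N}(0,I_d)$, $\varphi$ for the density of $Z$, and $\Phi$ for the
standard normal CDF, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$.

\subsection{Definition of LDP}

\begin{definition}
(\textbf{Local Probability and Samplewise Trigger Robustness (STR)})
The local probability of class $y$ at $x$ is
$p_y(x)=\mathbb{P}(f(x+\sigma Z;w)=y)$. The STR at $x_k$ is
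$R_k=p_t(\delta(x_k))$.
\end{definition}

\begin{definition}
(\textbf{Local Dominant Probability (LDP)})
The LDP of the classifier is
\[
s(w)=\max_{y}\frac1K\sum_{k=1}^K p_y(x_k)\ \in\ [1/K,\,1].
\]
\end{definition}

\remarks{As in the theorem of \cite{cbd}, these are exact probabilities. The
error from estimating them by sampling is not part of the statement.}

\subsection{CBD Detection Procedure}

CBD computes the LDPs $s_{(1)}\le\dots\le s_{(N)}$ of $N$ benign shadow models
and treats the largest $m$ as outliers. If exactly $n$ of the $N$ values are
smaller than $s(w)$, it forms the p-value
\begin{equation}\label{eq:pvalue}
q_m(w)=1-\frac{1+\min\{n,\,N-m\}}{N-m+1}.
\end{equation}
It raises an alarm when $q_m(w)\le\alpha$, for a given level $\alpha\in[0,1]$.
Put
\[
j=N-m-\lfloor\alpha(N-m+1)\rfloor .
\]
If $j\le0$ the alarm is always raised, so we assume $j\ge1$.

\section{CBD Certification}\label{sec:certification}

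The following is \cite[Thm.~4.1]{cbd}. Both results of this section are proved
in full in App.~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
(\textbf{Backdoor Detection Guarantee \cite{cbd}})
Let $\pi=\min_k R_k$ and $\Delta=\max_k\|\delta(x_k)-x_k\|_2$. Then CBD raises
an alarm whenever
\begin{equation}\label{eq:cert}
\Delta<\sigma\bigl(\Phi^{-1}(1-s_{(j)})-\Phi^{-1}(1-\pi)\bigr).
\end{equation}
\end{theorem}

\begin{proof}[Proof (sketch)]
Measure lengths in units of $\sigma$. Place $x_k$ at position
$\Phi^{-1}(s_{(j)})$ on the first axis, with $\delta(x_k)$ to its right. Written
as an integral, $e^{\theta^2/2}(p_t(\theta e_1)-\Phi(\theta))$ has an integrand
that is nonincreasing in $\theta$. By \eqref{eq:cert} this function is positive
at $\delta(x_k)$, so it is positive at $x_k$. Thus every $p_t(x_k)$ exceeds the
threshold $s_{(j)}$.
\end{proof}

\remarks{(1) The cases $\delta(x_k)=x_k$ and $\pi=1$ need no separate treatment.
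(2) Nothing quantitative is lost. For any points $x,x'$ and any real $b$, the
argument shows that $p_t(x')>\Phi(b+\|x'-x\|_2/\sigma)$ implies
$p_t(x)>\Phi(b)$. Taking the supremum over such $b$ gives the sharp bound
$\Phi^{-1}(p_t(x))\ge\Phi^{-1}(p_t(x'))-\|x'-x\|_2/\sigma$ of
\cite{kuelbs,cohen,levine19,salman}.}

A single sample with low STR can make \eqref{eq:cert} fail. Since our monotone
function is affine in $p_t$, we can average it over the samples and remove this
weakness.

\begin{corollary}\label{cor:mean}
(\textbf{Mean Robustness Suffices})
Thm.~\ref{thm:main} remains true with $\pi$ replaced by
$\bar\pi=\frac1K\sum_k R_k$.
\end{corollary}

\begin{proof}[Proof (sketch)]
The same monotonicity, with a constant in place of $p_t$, lets us replace each
perturbation size by $\Delta$. The resulting $K$ inequalities have the same
coefficients, and we average them.
\end{proof}

\remarks{Since $\bar\pi\ge\pi$, every attack certified by Thm.~\ref{thm:main}
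remains certified. The detector is unchanged, so the false positive bound of
\cite[Thm.~4.2]{cbd} still applies. The corollary could also be derived from the
known sharp bound by Jensen's inequality, using the convexity of the Gaussian
trade-off curve \cite{dong}.}

\section{Comparison with Earlier Proofs}\label{sec:comparison}

Each earlier Gaussian argument yields a proof of Thm.~\ref{thm:main}. All of
them, and ours, must rearrange \eqref{eq:cert}, average over $k$, and evaluate
\eqref{eq:pvalue}. Tab.~\ref{tab:steps} lists the remaining work, including the
work inside imported lemmas.

\begin{table}[ht]
\caption{Steps needed to pass from the triggered sample to the clean sample.}
\label{tab:steps}
\centering\small
\begin{tabular}{p{0.2\textwidth}p{0.72\textwidth}}
\toprule
Proof & Steps\\
\midrule
Neyman--Pearson \newline \cite{cohen,levine19,cbd} &
Prove the lemma for a general likelihood-ratio threshold. Match Gaussian
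likelihood-ratio thresholds with half-spaces. Construct a half-space and verify
that it has the prescribed mass under one Gaussian. Compute its mass under the
other.\\
\addlinespace
Gradient bound \cite{salman} &
Differentiate the Gaussian integral and compose with $\Phi^{-1}$. Maximize a
directional derivative over functions with prescribed mean. Evaluate the
maximum. Integrate the bound along a segment.\\
\addlinespace
One dimension \cite{levine20} &
Choose coordinates. Integrate out $d-1$ of them. Minimize the shifted
expectation over functions with prescribed mean. Evaluate the minimum.\\
\addlinespace
This paper &
Choose coordinates. Write the shifted density to get \eqref{eq:G}. Read off the
sign of $z_1$.\\
\bottomrule
\end{tabular}
\end{table}

The earlier proofs each solve a constrained extremal problem and evaluate its
solution. A half-space still appears in ours, as one expects for a bound that
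half-spaces attain. But it is always $\{z_1>0\}$, its mass is $\Phi(\theta)$ by
symmetry, and it is never matched in mass to the classifier. Because its
boundary passes through the origin, the kernel $e^{\theta z_1}$ equals $1$ there
for every $\theta$, so there is no likelihood-ratio threshold to determine. The
only inequality left to prove is that $e^{\theta z_1}$ is monotone in $\theta$.

\section{Conclusion}

Once the clean sample is placed at the Gaussian quantile of the detection
threshold, the CBD guarantee reduces to the fact that a nonincreasing function
that is positive at one point is positive to the left of that point. This proves
the theorem at full strength and extends it to mean trigger robustness.

\begin{thebibliography}{99}
\small
\bibitem{bobkov} S.~G. Bobkov. The size of singular component and shift
inequalities. \emph{Ann. Probab.}, 27(1):416--431, 1999.

\bibitem{cohen} J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter. Certified adversarial
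robustness via randomized smoothing. In \emph{ICML}, 2019. arXiv:1902.02918.

\bibitem{dong} J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy.
\emph{J. R. Stat. Soc. Ser. B}, 84(1):3--37, 2022.

\bibitem{badnets} T.~Gu, B.~Dolan-Gavitt, and S.~Garg. BadNets: Identifying
vulnerabilities in the machine learning model supply chain. arXiv:1708.06733,
2017.

\bibitem{karlin} S.~Karlin and H.~Rubin. The theory of decision procedures for
distributions with monotone likelihood ratio. \emph{Ann. Math. Statist.},
27(2):272--299, 1956.

\bibitem{kuelbs} J.~Kuelbs and W.~V. Li. Some shift inequalities for Gaussian
measures. In \emph{High Dimensional Probability}, Progr. Probab.~43.
Birkh\"auser, 1998.

\bibitem{levine20} A.~Levine, A.~Kumar, T.~Goldstein, and S.~Feizi. Tight
second-order certificates for randomized smoothing. arXiv:2010.10549, 2020.

\bibitem{levine19} A.~Levine, S.~Singla, and S.~Feizi. Certifiably robust
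interpretation in deep learning. arXiv:1905.12105, 2019.

\bibitem{rpp} M.~Lin, F.~Yu, R.~Ning, L.~Li, J.~Chen, Q.~Lou, M.~Zheng, C.~Xin,
and H.~Wu. RPP: A certified poisoned-sample detection framework for backdoor
attacks under dataset imbalance. arXiv:2602.00183, 2026.

\bibitem{np} J.~Neyman and E.~S. Pearson. On the problem of the most efficient
tests of statistical hypotheses. \emph{Phil. Trans. R. Soc. A}, 231:289--337,
1933.

\bibitem{polya} G.~P\'olya and G.~Szeg\H{o}. \emph{Problems and Theorems in
Analysis II}. Springer, 1976.

\bibitem{salman} H.~Salman, G.~Yang, J.~Li, P.~Zhang, H.~Zhang, I.~Razenshteyn,
and S.~Bubeck. Provably robust deep learning via adversarially trained smoothed
classifiers. In \emph{NeurIPS}, 2019. arXiv:1906.04584.

\bibitem{cbd} Z.~Xiang, Z.~Xiong, and B.~Li. CBD: A certified backdoor detector
based on local dominant probability. In \emph{NeurIPS}, 2023. arXiv:2310.17498.
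\end{thebibliography}

\appendix

\section{Proof of Theorems}\label{app:proofs}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $b=\Phi^{-1}(s_{(j)})$. It is finite, since $s_{(j)}\ge1/K$ and
\eqref{eq:cert} cannot hold with $s_{(j)}=1$. By the symmetry of $\Phi$,
condition \eqref{eq:cert} says that $\pi>\Phi(b+\Delta/\sigma)$.

Fix $k$ and put $a=b+\|\delta(x_k)-x_k\|_2/\sigma$. Choose Cartesian
coordinates, with $\sigma$ as the unit of length, in which $x_k=be_1$ and
$\delta(x_k)=ae_1$. The noise is then standard Gaussian.\footnote{Explicitly,
take an orthogonal matrix $Q$ with $\delta(x_k)-x_k=\sigma(a-b)Qe_1$, and give
the point $x_k+\sigma Q(z-be_1)$ the coordinates $z$. The noise $\sigma Z$
becomes $Q^{\top}Z$, which has the law of $Z$.}
Let $A$ be the region classified as $t$, and let $H=\{z:z_1>0\}$. For real
$\theta$, the vector $\theta e_1+Z$ has density
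$e^{\theta z_1-\theta^2/2}\varphi(z)$. It lies in $A$ with probability
$p_t(\theta e_1)$ and in $H$ with probability $\Phi(\theta)$. Subtracting,
\begin{equation}\label{eq:G}
G(\theta):=e^{\theta^2/2}\bigl(p_t(\theta e_1)-\Phi(\theta)\bigr)
=\int_{A\setminus H}e^{\theta z_1}\varphi(z)\,dz
-\int_{H\setminus A}e^{\theta z_1}\varphi(z)\,dz .
\end{equation}
We have $z_1\le0$ in the first integral and $z_1>0$ in the second, so $G$ is
nonincreasing. Since $p_t(ae_1)\ge\pi>\Phi(a)$ and $b\le a$, we get
$G(b)\ge G(a)>0$. That is, $p_t(x_k)>s_{(j)}$.

Averaging over $k$ gives $s(w)>s_{(j)}$. Hence $\min\{n,N-m\}\ge j$ in
\eqref{eq:pvalue}, and $q_m(w)\le(N-m-j)/(N-m+1)\le\alpha$.
\end{proof}

\subsection{Proof of Cor.~\ref{cor:mean}}

\begin{proof}
As before, $b=\Phi^{-1}(s_{(j)})$ is finite, and the hypothesis says that
$\bar\pi>\Phi(c)$, where $c=b+\Delta/\sigma$. Fix $k$ and take $a$ and $G$ as in
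App.~\ref{app:main}, so that $b\le a\le c$. Since $0\le R_k\le1$, the function
\[
e^{\theta^2/2}\bigl(R_k-\Phi(\theta)\bigr)
=R_k\int_{z_1\le0}e^{\theta z_1}\varphi(z)\,dz
-(1-R_k)\int_{z_1>0}e^{\theta z_1}\varphi(z)\,dz
\]
is also nonincreasing in $\theta$, and it equals $G(a)$ at $\theta=a$. Therefore
\[
e^{b^2/2}\bigl(p_t(x_k)-s_{(j)}\bigr)=G(b)\ge G(a)
\ge e^{c^2/2}\bigl(R_k-\Phi(c)\bigr).
\]
Neither $b$ nor $c$ depends on $k$, so averaging gives
\[
e^{b^2/2}\bigl(s(w)-s_{(j)}\bigr)\ge e^{c^2/2}\bigl(\bar\pi-\Phi(c)\bigr)>0 .
\]
Thus $s(w)>s_{(j)}$, and the alarm follows as in App.~\ref{app:main}.
\end{proof}

\end{document}
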